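\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\oX}{\overline{X}}
\newcommand{\ts}{\theta^\star}

\title{Drift estimation for rough processes with small noise\\
when the kernel is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

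\begin{document}
\maketitle

\begin{abstract}
A stochastic Volterra equation with noise level $\ve\to0$ is sampled with step $h\to0$.
Its kernel behaves like $t^{\alpha-1}/\Gamma(\alpha)$ near zero, with $\alpha\in(1/2,1)$,
and is otherwise unknown. We ask what can still be learned about the drift.
In dimension $d\ge2$, the rate $\ve$ survives for generic parametric drifts. We construct a
semiparametrically efficient estimator which does not use the kernel. It requires
$h^{1+\alpha}=o(\ve)$, and an example shows that this exponent is sharp.
In dimension one, the efficient information is always zero. We find the minimax rates for
the derivatives of the drift at the starting point. When the unknown part of the kernel is
smooth, all these derivatives can be estimated if and only if $\alpha$ is irrational.
If $\alpha=p/q$ in lowest terms, exactly those of order less than $q$ can be estimated.
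\end{abstract}

\section{Introduction}

Stochastic Volterra equations are a standard model for rough dynamics with memory.
With a small noise, they take the form
\begin{equation}\label{eq:sve}
X^\ve_t=x_0+\int_0^tK(t-t')\,b(X^\ve_{t'})\,dt'
+\ve\int_0^tK(t-t')\,a(X^\ve_{t'})\,dB_{t'} ,
\end{equation}
the basic kernel being $K_0(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\alpha\in(1/2,1)$.

For diffusions, drift estimation as $\ve\to0$ is a classical subject \cite{Kut}. For
\eqref{eq:sve}, Gloter and Yoshida studied a trajectory fitting estimator \cite{GY1} and then
a quasi-likelihood estimator \cite{GY2}. The second one inverts the kernel on a grid of step
$h$, and is efficient if $h=o(\ve^{1/\alpha^2})$. Likelihood methods over a long time
interval are developed in \cite{BFK}. In all these works the kernel is known, a limitation
pointed out in \cite[Remark 4.5]{GY2}.

High frequency data do reveal the singularity of the kernel \cite{CHLRS,CHPP}, but not the
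rest of it. Consider the kernels of \cite[Proposition 6.3]{GY2},
\begin{equation}\label{eq:KG}
K=K_G:=K_0+K_0\star G,\qquad G\text{ bounded},
\end{equation}
which include $K_0(t)e^{-\mu t}$. For fixed $\ve$, a change of $G$ can be absorbed by a
Girsanov transformation, as in Hitsuda's representation \cite{Hit}. Yet it moves the limit
path $X^0$ just as a change of drift does. This raises the question of the present paper:
\emph{can the drift be estimated when the kernel is known only through its singularity?}
We are not aware of an earlier study of \eqref{eq:sve} in which the kernel is an infinite
dimensional nuisance parameter. The answer depends on the dimension $d$.

When $d\ge2$, the coordinates share the same kernel, which can be eliminated by convolving
them with each other. For a parametric drift, this gives an estimator with rate $\ve$ which
involves neither the kernel nor its inverse (Theorem \ref{th:clt}). Its variance is the
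smallest possible when $G$ is unknown (Theorem \ref{th:lam}). The efficient information is
invertible for generic models, and a controllable affine drift loses exactly two of its
$d^2+d$ parameters (Theorem \ref{th:rank}). Although the kernel is unknown, our sampling
condition $h=o(\ve^{1/(1+\alpha)})$ is much weaker than the one in \cite{GY2}. For
$\alpha=0.6$, the exponent of $\ve$ is $0.625$ instead of $2.78$. It cannot be lowered in
general (Proposition \ref{pr:sharp}).

When $d=1$, the efficient information vanishes for every model. Something can still be
estimated, because of roughness: near $t=0$ the drift generates powers of $t^\alpha$, whereas
$G$ generates integer powers of $t$. If $G$ has H\"older regularity $s\ge0$ and the noise is
additive, the minimax rate for $b^{(k)}(x_0)$ is
\[
\max\big(h,\ \ve^{2/(2s+3)}\big)^{s+1-k\alpha},
\]
provided that $k\alpha<s+1$ and that none of $\alpha,2\alpha,\dots,k\alpha$ is an integer. In
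all other cases there is no consistent estimator (Theorem \ref{th:scalar}).

Several ideas come from other fields. Cross-convolution is used for blind channel
identification in \cite{XLTK}. The regularised weight in our contrast is the one of Carrasco
and Florens \cite{CF}. Expansions in powers of $t$ and $t^\alpha$ are classical for Abel
equations \cite{Lub}. Irrational orders occur as a hypothesis in uniqueness theorems for
deterministic fractional inverse problems, see for instance \cite{AY}.

The paper is organised as follows. Section \ref{S:model} describes the model. Section
\ref{S:param} deals with parametric drifts, and Section \ref{S:scalar} with minimax rates in
dimension one. Technical lemmas are gathered in the Appendix.

\section{Model}\label{S:model}

We fix $T>0$, $x_0\in\R^d$, $\alpha\in(1/2,1)$, and a $d$-dimensional Brownian motion $B$ on
a filtered space $(\Omega,\mathcal F,\mathbb F,\P)$. The norm of $\bL^p([0,T])$ is
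$\|\cdot\|_p$ and the scalar product of $\bL^2$ is $\langle\cdot,\cdot\rangle$. We write
\[
f\star g(t)=\int_0^tf(t-t')g(t')\,dt',\qquad
f\star dZ(t)=\int_0^tf(t-t')\,dZ_{t'},\qquad Jf=1\star f .
\]
The function $L_0(t)=t^{-\alpha}/\Gamma(1-\alpha)$ satisfies $L_0\star K_0=1$. The following
assumption is in force throughout.

\begin{assumption}\label{A1}
The kernel is given by \eqref{eq:KG} with $G\in\bL^\infty([0,T];\R)$. The drift $b$ is
Lipschitz. The function $a:\R^d\to\R^{d\times d}$ is Lipschitz with invertible values, and
both $a$ and $a^{-1}$ are bounded.
\end{assumption}

Equation \eqref{eq:sve} then has a unique continuous strong solution
\cite[Theorem 3.3]{ALP}. Its law is denoted by $\P^\ve_{b,G}$, and we call $X^0$ the
\emph{limit path} of $(b,G)$. We set $\oX^\ve=X^\ve-x_0$, so that
\[
\oX^\ve=K\star dZ^\ve,\qquad Z^\ve=Jb(X^\ve)+\ve M^\ve,\qquad
M^\ve=\int_0^\cdot a(X^\ve_t)\,dB_t .
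\]
Convolutions with $dZ^\ve$ are associative, by the stochastic Fubini theorem
\cite[Lemma 2.1]{ALP}. We often use the following fact \cite[Theorem 2.3.1]{GLS}.
\begin{itemize}
\item[(R)] If $c\ne0$ and $\rho\in\bL^1$, the operator $f\mapsto cf+\rho\star f$ is invertible
on every $\bL^p([0,T])$, and its inverse has the same form.
\end{itemize}
In particular, convolution by $K$ is injective. Since $|K|\le CK_0$, a Neumann series also
inverts $f\mapsto f-K\star(Af)$ for any bounded matrix function $A$.

The observations are $(X^\ve_{ih})_{0\le i\le T/h}$, where $h=h_\ve\to0$ and $T/h$ is an
integer. Their piecewise linear interpolation is denoted by $\wh X$. The quantities $x_0$,
$a$ and $\ve$ are known, while $b$ and $G$ are not.

\section{Parametric drift}\label{S:param}

\subsection{Main results}

In this section $b=b(\cdot,\ts)$, where $\ts$ is an interior point of a compact convex set
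$\Theta\subset\R^m$.

\begin{assumption}\label{A2}
We have $b(x_0,\ts)\neq0$. The drift is $\mathcal C^1$ in $\theta$, and for $F=b$ and
$F=\partial_\theta b$,
\[
|F(x,\theta)-F(x',\theta')|\le C\big(|x-x'|+(1+|x|)|\theta-\theta'|\big).
\]
\end{assumption}

Let $v=b(X^0,\ts)$ and $g=a(X^0)^{-1}\partial_\theta b(X^0,\ts)$. When the kernel is known,
the Fisher information is $I^F=\int_0^Tg^*g\,dt$. Let $\cT$ be the closure in
$\bL^2([0,T];\R^d)$ of $\{r\star v: r\in\mathcal C^\infty([0,T];\R)\}$, and let $\Pi$ be the
orthogonal projection onto $(a(X^0)^{-1}\cT)^\perp$. Operators act on matrices column by
column. The efficient information is
\[
I_*=\int_0^T(\Pi g)^*(\Pi g)\,dt\ \le\ I^F .
\]

The \emph{cross-convolution} of two $\R^d$-valued functions is
\[
f_1\wedge f_2=\big(f_1^i\star f_2^j-f_1^j\star f_2^i\big)_{1\le i<j\le d},
\]
which is zero if $d=1$. From $J\oX^\ve=K\star Z^\ve$ we get
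$J(\oX^\ve\wedge Z^\ve)=K\star(Z^\ve\wedge Z^\ve)=0$. Hence, whatever the kernel,
\begin{equation}\label{eq:cross}
\oX^\ve\wedge Jb(X^\ve,\ts)=-\ve\,\oX^\ve\wedge M^\ve .
\end{equation}
This identity suggests the following estimator. Define a function and an operator between
$\bL^2$ spaces by
\[
D(\theta)=(\wh X-x_0)\wedge Jb(\wh X,\theta),\qquad
\wh Qf=(\wh X-x_0)\wedge J\big(a(\wh X)f\big).
\]
For $\lambda>0$, let $\wh\theta_\ve$ be a measurable minimiser over $\Theta$ of the contrast
\[
\mathbb C(\theta)=\big\langle D(\theta),(\wh Q\wh Q^*+\lambda)^{-1}D(\theta)\big\rangle .
\]

\begin{assumption}\label{A3}
The matrix $I_*$ is invertible, and $\oX^0\wedge b(X^0,\theta)\ne0$ for all $\theta\ne\ts$.
\end{assumption}

\begin{assumption}\label{A4}
We have $h^{1+\alpha}=o(\ve)$, and $\lambda=\lambda_\ve\to0$ slowly enough that
$\ve+h^{2\alpha-1}+\ve^{-2}h^{2+2\alpha}=o(\lambda)$.
\end{assumption}

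If $h=O(\ve^{2/3})$, the choice $\lambda=1/\log(1/\ve)$ is valid for every
$\alpha\in(1/2,1)$. In that case the estimator does not even use $\alpha$.

\begin{theorem}\label{th:clt}
Under \ref{A1}--\ref{A4},
\[
\ve^{-1}(\wh\theta_\ve-\ts)\xrightarrow[\P]{\ve\to0}
I_*^{-1}\int_0^T(\Pi g)^*dB\ \sim\ \mathcal N(0,I_*^{-1}).
\]
\end{theorem}

To discuss optimality, take $u\in\R^m$ and $r\in\mathcal C^\infty([0,T];\R)$. Let
$\P^\ve_{(u,r)}$ be the law of the solution with parameter $\ts+\ve u$ and with the kernel
defined by $K_{\ve,r}=K+\ve r\star K_{\ve,r}$. This kernel equals $K_{G'}$ for some $G'$ with
$\|G'-G\|_\infty=O(\ve)$. Below, $F$ ranges over finite sets of pairs $(u,r)$.

\begin{theorem}\label{th:lam}
Assume \ref{A1} and \ref{A2}, and let $S_\ve$ be any estimator based on the continuous path.

1) Suppose that $I_*$ is invertible. Let $\mathcal L:\R^m\to[0,\infty)$ be bounded and
continuous, with convex symmetric sublevel sets. Then
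\[
\sup_F\liminf_{\ve\to0}\max_{(u,r)\in F}
\E^\ve_{(u,r)}\,\mathcal L\Big(\frac{S_\ve-\ts-\ve u}{\ve}\Big)
\ge\int\mathcal L\,d\mathcal N(0,I_*^{-1}).
\]
Under \ref{A3} and \ref{A4}, equality holds for $S_\ve=\wh\theta_\ve$.

2) If $I_*$ is singular, then for every $c>0$,
\[
\sup_F\liminf_{\ve\to0}\max_{(u,r)\in F}
\P^\ve_{(u,r)}\big(|S_\ve-\ts-\ve u|>c\ve\big)\ge1/2 .
\]
\end{theorem}

The next theorem indicates which of the two cases occurs.

\begin{theorem}\label{th:rank}
Assume \ref{A1}.

1) If $d=1$ and \ref{A2} holds, then $I_*=0$.

2) Let $b(x,\theta)=c+A(x-x_0)$ with $\theta=(c,A)\in\R^d\times\R^{d\times d}$. Suppose that
$c,Ac,\dots,A^{d-1}c$ span $\R^d$ at the true parameter. Then $\ker I_*$ is spanned by
$(c,A)$ and $(0,\Id)$, so that $I_*$ has rank $d^2+d-2$.

3) Let $d\ge2$, and let $b_0,w_1,\dots,w_m$ be real analytic Lipschitz vector fields. Suppose
that $w_1,\dots,w_m$ and $x\mapsto x-x_0$ are linearly independent. Then there is a real
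analytic Lipschitz field $w_0$ such that the model
\[
b(\cdot,\theta)=b_0+\kappa w_0+\textstyle\sum_{i=1}^m\theta_iw_i
\]
satisfies \ref{A2} and \ref{A3} for almost every $(\kappa,\ts)\in\R^{1+m}$.
\end{theorem}

Finally, the exponent $1+\alpha$ in \ref{A4} is intrinsic to the problem.

\begin{proposition}\label{pr:sharp}
Let $d=2$, $x_0=0$, $a=\Id$, $b(x,\theta)=(1,\theta x^1)$ and $\Theta=[1/2,2]$. There are
estimators $S_\ve$, based on the discrete observations, such that
\[
\lim_{c\to\infty}\limsup_{\ve\to0}\sup_{\theta\in\Theta,\ \|G\|_\infty\le1}
\P^\ve_{b(\cdot,\theta),G}\big(|S_\ve-\theta|>c\ve\big)=0
\]
if and only if $h^{1+\alpha}=O(\ve)$.
\end{proposition}

\begin{remark}
The two directions lost in Theorem \ref{th:rank} 2) correspond to multiplying $K$ by a
constant and to replacing $K$ by one of its resolvents. If one nonzero coordinate of $c$ and
the trace of $A$ are known, all other coefficients are estimated at rate $\ve$.

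In the model of Proposition \ref{pr:sharp}, the cost of not knowing the kernel is explicit.
With $\mathcal Kf=K\star f$, we have $\cT=\{(f,\theta\mathcal Kf):f\in\bL^2\}$. Therefore
$I_*=\langle JK,(\Id+\theta^2\mathcal K\mathcal K^*)^{-1}JK\rangle$, whereas
$I^F=\|JK\|_2^2$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{th:clt} uses only three properties of the kernel: $|K|\le CK_0$,
the bounds \eqref{eq:moduli}, and the injectivity of convolution by $K$. The theorem therefore
also holds for every kernel allowed in \cite{GY2}.
\end{remark}

\subsection{The nuisance space}

\begin{lemma}\label{le:T}
Under \ref{A1} and \ref{A2}, $\cT=\{f\in\bL^2:\oX^0\wedge f=0\}$. Consequently,
\begin{equation}\label{eq:ker}
I_*u=0\iff\oX^0\wedge\big(\partial_\theta b(X^0,\ts)u\big)=0 .
\end{equation}
If $b$ is affine in $\theta$, then \ref{A3} reduces to the invertibility of $I_*$.
\end{lemma}

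\begin{proof}
Since $\oX^0\wedge f=K\star(v\wedge f)$, the condition $\oX^0\wedge f=0$ is equivalent to
$v\wedge f=0$. It is a closed condition, and it holds for $f=r\star v$.

Conversely, suppose that $v\wedge f=0$ and, say, $v^1(0)\ne0$. By Lemma \ref{le:path}, $v$ is
absolutely continuous, and $r\star v^1=J(v^1(0)r+\dot v^1\star r)$. By (R), and because $J$
has dense range, the functions $r\star v^1$ are dense in $\bL^2$, hence in $\bL^1$. Now
\[
(r\star v^1)\star f=(r\star f^1)\star v\in\cT .
\]
Taking $r\star v^1$ close in $\bL^1$ to an approximate identity gives $f\in\cT$.

The equivalence \eqref{eq:ker} follows from $u^*I_*u=\|\Pi gu\|_2^2$. The last assertion
follows from \eqref{eq:ker} and $\oX^0\wedge v=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}

\emph{Step 1: approximations.} Let $Qf=\oX^0\wedge J(a(X^0)f)$ and $W=\oX^0\wedge M^0$. By
stochastic Fubini, $\langle f,W\rangle=\int_0^T(Q^*f)^*dB$ for deterministic $f\in\bL^2$.
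Young's inequality gives $\|f_1\wedge f_2\|_2\le C\|f_1\|_1\|f_2\|_2$ and
$\|Jf\|_2\le C\|f\|_1$. Thus replacing $\wh X$ by $X^\ve$ in $D(\ts)$ produces an error
$O_\P(\|\wh X-X^\ve\|_1)$. From \eqref{eq:cross}, Lemma \ref{le:path} and \ref{A4}, we obtain
in $\bL^2$
\begin{equation}\label{eq:D}
D(\ts)=-\ve W+O_\P\big(h^{1+\alpha}+\ve h^{\alpha-1/2}+\ve^2\big)
=-\ve W+o_\P(\ve\sqrt\lambda).
\end{equation}
Set $\wh g(\theta)=a(\wh X)^{-1}\partial_\theta b(\wh X,\theta)$, so that
$\partial_\theta D(\theta)=\wh Q\wh g(\theta)$. Lemma \ref{le:path} and \ref{A4} also give
$\eta_\ve:=\|\wh X-X^0\|_2=o_\P(\lambda)$. By \ref{A1} and \ref{A2},
\begin{equation}\label{eq:Qg}
\|\wh Q-Q\|\le C\eta_\ve,\qquad
\|\wh g(\theta)-g\|_2\le C(\eta_\ve+|\theta-\ts|).
\end{equation}

\emph{Step 2: the weights.} Let
\[
V=(QQ^*+\lambda)^{-1}Q=Q(Q^*Q+\lambda)^{-1},\qquad
\Pi_\lambda=Q^*V=\Id-\lambda(Q^*Q+\lambda)^{-1},
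\]
and define $\wh V$, $\wh\Pi_\lambda$ from $\wh Q$ in the same way. By the spectral theorem,
$V$ and $\wh V$ have norm at most $1/(2\sqrt\lambda)$, and $\Pi_\lambda$ and
$\wh\Pi_\lambda$ have norm at most one. Moreover $\Pi_\lambda$ converges strongly to the
projection onto $(\ker Q)^\perp$, which is $\Pi$ by Lemma \ref{le:T}. We have
\[
\wh V-V=(\wh Q\wh Q^*+\lambda)^{-1}
\big[\lambda(\wh Q-Q)-\wh Q(\wh Q-Q)^*Q\big](Q^*Q+\lambda)^{-1}.
\]
This formula and the resolvent identity yield
\begin{equation}\label{eq:V}
\|\wh V-V\|+\|\wh\Pi_\lambda-\Pi_\lambda\|=O_\P(\eta_\ve/\lambda)=o_\P(1).
\end{equation}

\emph{Step 3: consistency.} As $\mathbb C(\wh\theta_\ve)\le\mathbb C(\ts)$,
\[
\|D(\wh\theta_\ve)\|_2^2\le(\|\wh Q\|^2+\lambda)\,\lambda^{-1}\|D(\ts)\|_2^2
=O_\P(\ve^2/\lambda)=o_\P(1).
\]
Uniformly in $\theta$, $D(\theta)$ converges in probability to
$J(\oX^0\wedge b(X^0,\theta))$. This limit is continuous in $\theta$ and vanishes only at
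$\ts$. Hence $\wh\theta_\ve\to\ts$ in probability.

\emph{Step 4: linearisation.} Let
$\bar g=\int_0^1\wh g(\ts+z(\wh\theta_\ve-\ts))\,dz$. With probability tending to one,
$\partial_\theta\mathbb C(\wh\theta_\ve)=0$, which reads
\[
\big\langle\wh g(\wh\theta_\ve),\wh\Pi_\lambda\bar g\big\rangle(\wh\theta_\ve-\ts)
=-\big\langle\wh V\wh g(\wh\theta_\ve),D(\ts)\big\rangle .
\]
By \eqref{eq:Qg} and \eqref{eq:V}, the matrix on the left tends to $I_*$, and
\[
\|\wh V\wh g(\wh\theta_\ve)-Vg\|_2\le o_\P(1)+C\lambda^{-1/2}|\wh\theta_\ve-\ts| .
\]
By \eqref{eq:D}, the right hand side of the equation is therefore
\[
\ve\int_0^T(\Pi_\lambda g)^*dB+o_\P(\ve)+O_\P(\ve\lambda^{-1/2})\,|\wh\theta_\ve-\ts| .
\]
The last term can be moved to the left, because $\ve\lambda^{-1/2}\to0$. Since
$\Pi_\lambda g\to\Pi g$ in $\bL^2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:lam}}

Fix $(u,r)$. Put $\ell=gu+a(X^0)^{-1}(r\star v)$ and
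\[
\ell^\ve=a(X^\ve)^{-1}\Big[\frac{b(X^\ve,\ts+\ve u)-b(X^\ve,\ts)}{\ve}+r\star dZ^\ve\Big].
\]
By \ref{A2} and Lemma \ref{le:path}, $\E\|\ell^\ve-\ell\|_2^2\to0$. Let $\sigma$ be the first
time at which $\int_0^\cdot|\ell^\ve|^2dt$ reaches $\|\ell\|_2^2+1$, or $T$ if there is none.
Then $\P(\sigma<T)\to0$. Define a probability $\Q^\ve_{(u,r)}$ on $\Omega$ by
\begin{equation}\label{eq:lan}
\log\frac{d\Q^\ve_{(u,r)}}{d\P}
=\int_0^\sigma(\ell^\ve)^*dB-\frac12\int_0^\sigma|\ell^\ve|^2dt
=\int_0^T\ell^*dB-\frac12\|\ell\|_2^2+o_\P(1).
\end{equation}
These densities are bounded in $\bL^2(\P)$, so the measures are contiguous to $\P$.

Under $\Q^\ve_{(u,r)}$, the process $B'=B-J(\ell^\ve1_{[0,\sigma]})$ is a Brownian motion. Up
to time $\sigma$,
\[
dZ^\ve-\ve(r\star dZ^\ve)\,dt=b(X^\ve,\ts+\ve u)\,dt+\ve a(X^\ve)\,dB' .
\]
The convolution of the left hand side with $K_{\ve,r}$ is $K\star dZ^\ve=\oX^\ve$. So $X^\ve$
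solves the perturbed equation up to $\sigma$. By uniqueness and contiguity, its law under
$\Q^\ve_{(u,r)}$ is within $o(1)$ of $\P^\ve_{(u,r)}$ in total variation. We may therefore
work with the measures $\Q^\ve_{(u,r)}$.

1) We use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} in the following
form. Suppose that \eqref{eq:lan} holds for $\ell$ in a linear space $H$, and that the
rescaled parameter is $\langle\varphi,\ell\rangle$, with the columns of $\varphi$ in the
closure of $H$. Then the local minimax risk is at least
$\E\,\mathcal L(\int_0^T\varphi^*dB)$.

Here the linear map $(u,r)\mapsto\ell$ is injective, and $u=\langle\varphi,\ell\rangle$ with
$\varphi=(\Pi g)I_*^{-1}$. The columns of $\varphi$ lie in the closure of the range of this
map. This proves the inequality. For the equality, Theorem \ref{th:clt} and contiguity give,
under $\Q^\ve_{(u,r)}$,
\[
\ve^{-1}(\wh\theta_\ve-\ts)=\int_0^T\varphi^*dB'+u+o(1)\quad\text{in probability}.
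\]

2) Take $u\in\ker I_*$ with $|u|>2c$. Since $gu\in a(X^0)^{-1}\cT$, we can choose $r$ so that
$\|\ell\|_2$ is arbitrarily small. By \eqref{eq:lan}, the limit of the total variation
distance between $\P$ and $\Q^\ve_{(u,r)}$ is then arbitrarily small. The events
$\{|S_\ve-\ts|\le c\ve\}$ and $\{|S_\ve-\ts-\ve u|\le c\ve\}$ are disjoint, and the claim
follows. \qed

\subsection{Proof of Theorem \ref{th:rank}}

1) This is immediate from \eqref{eq:ker}.

2) Let $e_0=1$ and $e_{n+1}=K\star e_n$. To a power series $f(z)=\sum f_nz^n$ with positive
radius of convergence we associate $f[K]=\sum f_ne_n$. This series converges uniformly
because $|e_n|\le C^n/\Gamma(1+n\alpha)$. We have $f[K]\star\wt f[K]=J\big((f\wt f)[K]\big)$.
If $f_n$ is the first nonzero coefficient of $f$, then $f[K]=f_ne_n+\rho\star e_n$ with
$\rho\in\bL^1$. By (R), the map $f\mapsto f[K]$ is thus injective.

The limit path is $\oX^0=y[K]$ with $y(z)=z(\Id-zA)^{-1}c$. By \eqref{eq:ker},
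$(c',A')\in\ker I_*$ if and only if $c'+A'y(z)$ is parallel to $y(z)$ for all small $z$. Let
$\pi(z)=\det(\Id-zA)$. The coordinates of $\pi y$ are polynomials of degree at most $d$ which
vanish at zero. They are linearly independent by the spanning assumption. After a linear
change of coordinates, $\pi y=(z,z^2,\dots,z^d)$.

The coordinates of $P=\pi\,(c'+A'y)$ have degree at most $d$, and parallelism means that
$P^j=z^{j-1}P^1$ for all $j$. Hence $\deg P^1\le1$. As $P$ determines $(c',A')$, we get
$\dim\ker I_*\le2$. Finally, $(c,A)$ and $(0,\Id)$ are independent, and they belong to
$\ker I_*$ because $\oX^0\wedge v=\oX^0\wedge\oX^0=0$.

3) Choose $T_0\le T$ such that $\inf_{(0,T_0]}K>0$. Call a bounded measurable curve $x$
\emph{good} if the $m$ functions $(x-x_0)\wedge w_i(x)$ are linearly independent in
$\bL^2([0,T_0])$. This is an open condition on $x$ for the $\bL^2$ norm.

\emph{A good step curve.} Let $\mathcal W$ be the span of $w_1,\dots,w_m$ and $x-x_0$. By
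analyticity, there are points $\zeta_1,\dots,\zeta_n$ in the half-space $\{x^1>x_0^1\}$ such
that no nonzero element of $\mathcal W$ vanishes at all of them. This property is stable under
small moves of the points. With $\zeta_0=x_0$, we may thus assume after reordering that the
increments $\Delta_i=\zeta_i-\zeta_{i-1}$ have positive first coordinates and are pairwise
non-parallel. Choose $0=t_1<\dots<t_n<T_0/2$ such that the sums $t_i+t_j$, $i\le j$, are
distinct. Let $x=x_0+\sum_i\Delta_i1_{[t_i,\infty)}$.

Suppose that $w=\sum u_iw_i$ satisfies $(x-x_0)\wedge w(x)=0$ on $[0,T_0]$, and write
$w(x)=\sum_i\Delta'_i1_{[t_i,\infty)}$. The functions
$1_{[t_i,\infty)}\star1_{[t_j,\infty)}=(t-t_i-t_j)_+$, $i\le j$, are linearly independent.
With $\times$ denoting the exterior product of vectors, we get
\[
\Delta_i\times\Delta'_j+\Delta_j\times\Delta'_i=0\qquad\text{for all }i\le j .
\]
The case $i=j$ gives $\Delta'_i=\mu_i\Delta_i$, and the case $i<j$ then gives $\mu_i=\mu_j$.
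So $w-\mu_1(x-x_0)$ vanishes at $\zeta_1,\dots,\zeta_n$, which forces $u=0$. The step curve
is good.

\emph{A good limit path.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\mathbf e=(1,0,\dots,0)$. For small $\eta>0$,
the curve
\[
x=x_0+\eta\,(JK)\,\mathbf e+\psi,\qquad
\psi(t)=\textstyle\sum_i\Delta_i\,\chi\big((t-t_i)/\eta\big),
\]
is good. We have $x=x_0+K\star y$ with
$y=\eta\mathbf e+(\Id+G\star)^{-1}(L_0\star\dot\psi)$. The function $y$ is smooth, since
$\dot\psi$ is smooth and vanishes near zero, and $y(0)\ne0$. On $[0,T_0]$ the derivative of
$x^1$ is bounded below by a positive constant. So $y=b_1(x)$ on $[0,T_0]$ for a bounded
Lipschitz field $b_1$ depending only on the first coordinate. The limit path of $b_1$ is
therefore good, and $b_1(x_0)\ne0$. By Gronwall's lemma, both properties persist if $b_1$ is
convolved with a narrow Gaussian density. We may thus take $b_1$ real analytic.

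\emph{Conclusion.} Set $w_0=b_1-b_0$. By the analytic implicit function theorem in
$\mathcal C([0,T];\R^d)$, the limit path is a real analytic function of $(\kappa,\ts)$. The
same is true of the Gram determinant of the functions $\oX^0\wedge w_i(X^0)$, and of
$|b(x_0,\ts)|^2$. Neither vanishes at $(1,0)$, so both are nonzero almost everywhere. Lemma
\ref{le:T} ends the proof. \qed

\subsection{Proof of Proposition \ref{pr:sharp}}

Suppose that $h^{1+\alpha}=O(\ve)$. In this model $D(\theta)=D(\ts)+(\theta-\ts)D'$, where
$D'=\wh X^1\star J\wh X^1$. A minimiser of $\|D(\theta)\|_2$ over $\Theta$ has error at most
$2\|D(\ts)\|_2/\|D'\|_2$. The constants of Lemma \ref{le:path} are uniform in $(\ts,G)$. So
the first equality in \eqref{eq:D} gives $\|D(\ts)\|_2=O_\P(\ve)$ uniformly, and
$D'\to JK\star J^2K$ uniformly. The norm of this limit is bounded below, because $K\ge K_0/2$
on a fixed neighbourhood of zero. This proves sufficiency.

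Suppose now that $\ve h^{-1-\alpha}\to0$ along a subsequence. We hide a change of $\theta$
behind an oscillation of the kernel at the sampling frequency $\omega=2\pi/h$. For
$f\in\mathcal C_c^\infty((0,\infty))$ let $\mathcal Df=L_0\star\dot f$, so that
$K_0\star\mathcal Df=f$. The Fourier multiplier of $\mathcal D$ is $(\mathrm i\xi)^\alpha$,
which is $\alpha$-H\"older on $\R$. Hence, for a fixed
$\beta\in\mathcal C_c^\infty((0,\infty))$,
\begin{equation}\label{eq:osc}
\sup_\omega\big\|\mathcal D(\beta e^{\mathrm i\omega\cdot})
-(\mathrm i\omega)^\alpha\beta e^{\mathrm i\omega\cdot}\big\|_\infty<\infty .
\end{equation}
Define $\psi=(\psi^1,\psi^2)$, which vanishes on the grid, by
\[
\psi^1=\ve\beta\,(1-\cos\omega t),\qquad
\psi^2=-2\ve\omega^{-\alpha}\beta\,
\big[\cos(\omega t-\tfrac{\pi\alpha}2)-\cos\tfrac{\pi\alpha}2\big].
\]
We compare $(\theta,G)=(1,0)$ with $\wt\theta=1+\ve u$ and $\wt G=\mathcal D\dot\psi^1$. By
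\eqref{eq:osc},
\[
\|\wt G\|_\infty=O(\ve h^{-1-\alpha})\to0,\qquad
\mathcal D\psi^2=-2\ve\beta\cos\omega t+o(\ve).
\]
Let $e=JK_0$. Then $\wt G\star1=\mathcal D\psi^1$ and $\wt G\star e=\psi^1$. In the notation
of Lemma \ref{le:tv}, $\wt x^1=e+\psi^1$, $\kappa=\ve|u|$, and
\[
f^0=\big(0,\ \wt\theta\,(e+2\psi^1+\wt G\star\psi^1)-\mathcal D\psi^2-e\big)
=\big(0,\ \ve(ue+2\beta)+o(\ve)\big).
\]
By that lemma, the total variation distance between the two laws of the observations is at
most $C\|ue+2\beta\|_2+o(1)$, with $C$ independent of $u$ and $\beta$. However large $u$ is,
we can choose $\beta$ to make this bound smaller than $1/2$. Taking $u>2c$ shows that the
upper limit in the statement is at least $1/4$ for every $c$. \qed

\section{Minimax rates in dimension one}\label{S:scalar}

\subsection{Main result}

In this section $d=1$ and $\alpha$ is known. Let $q$ be the denominator of $\alpha$ in lowest
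terms, with $q=\infty$ if $\alpha$ is irrational.

Fix $s\ge0$ and $R>0$. Let $\mathcal G^0(R)=\{G:\|G\|_\infty\le R\}$. For $s>0$, let $l$ be
the largest integer strictly smaller than $s$. Then $\mathcal G^s(R)$ is the set of
$G\in\mathcal C^l([0,T])$ whose derivatives of order $0,\dots,l$ are bounded by $R$, and such
that $G^{(l)}$ is $(s-l)$-H\"older with constant $R$.

We say that a function on $\R$ is \emph{regular} if it is smooth and each of its derivatives
of positive order is bounded. Fix a regular $b_0$, a number $0<\eta<|b_0(x_0)|$, and integers
$k\ge0$ and $n\ge\max(k,(s+1)/\alpha)$. The class of drifts is
\[
\mathcal B=\Big\{b\in\mathcal C^n(\R):\
|(b-b_0)(x_0)|+\sum_{j=1}^n\sup_\R|(b-b_0)^{(j)}|\le\eta\Big\}.
\]
The minimax risk for $b^{(k)}(x_0)$, over estimators $S$ based on the discrete observations,
is
\[
\mathcal R_k=\inf_S\ \sup_{b\in\mathcal B,\ G\in\mathcal G^s(R)}
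\E^\ve_{b,G}\big|S-b^{(k)}(x_0)\big| .
\]

\begin{theorem}\label{th:scalar}
Assume \ref{A1} and let $\tau=\max(h,\ve^{2/(2s+3)})$.

1) Suppose that $k<q$ and $k\alpha<s+1$. Then $\mathcal R_k\le C\tau^{s+1-k\alpha}$ for small
$\ve$. If $a$ is constant, or if $h\le\ve^{2/(2s+3)}$, we also have
$\mathcal R_k\ge C^{-1}\tau^{s+1-k\alpha}$.

2) Suppose that $k\ge q$ or $k\alpha\ge s+1$. Then $\mathcal B\times\mathcal G^s(R)$ contains
two pairs $(b,0)$ and $(\wt b,\wt G)$, independent of $\ve$, such that
$b^{(k)}(x_0)\ne\wt b^{(k)}(x_0)$ and
\[
\sup_{0<\ve\le1}d_{TV}\big(\P^\ve_{b,0},\P^\ve_{\wt b,\wt G}\big)\le1/2 .
\]
In particular, no estimator of $b^{(k)}(x_0)$ is consistent, even from the continuous path.
\end{theorem}

\begin{remark}
The lower bound in 1) only uses drifts $b_0+\delta w$, where $w$ is any fixed regular function
vanishing to order exactly $k$ at $x_0$. It therefore applies within the linear model
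$b(x)=\theta_0x+\theta_1$ simulated in \cite{GY2}, near any drift with $b(x_0)\neq0$. If $G$ is
only known to be bounded, the minimax rate for $\theta_0$ is $\max(h,\ve^{2/3})^{1-\alpha}$.
For $\alpha=0.8$ and fast sampling this is $\ve^{2/15}$, against $\ve$ for a known kernel.
\end{remark}

\begin{remark}
Suppose that $b$ is regular, $G$ is smooth, and $h$ is bounded by some positive power of
$\ve$. Then $s$ can be taken arbitrarily large. If $\alpha$ is irrational, every derivative of
$b$ at $x_0$ is estimated at rate $\ve^{1-\delta}$ for any $\delta>0$. In particular, an
analytic drift is identified from one path. If $\alpha=3/5$ or $\alpha=4/5$, this holds up to
the fourth derivative, and no higher derivative can be estimated.
\end{remark}

\subsection{Proof of the upper bound}

Let $\gamma_j=\Gamma(1+j\alpha)$, so that
$K_0\star t^{j\alpha}=(\gamma_j/\gamma_{j+1})t^{(j+1)\alpha}$. We write $[z^j]$ for the Taylor
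coefficient of order $j$ at $z=0$, and define $\xi_1,\dots,\xi_n$ by
\begin{equation}\label{eq:xi}
\xi_{j+1}=\frac{\gamma_j}{\gamma_{j+1}}\,[z^j]\,b(x_0+\xi_1z+\dots+\xi_jz^j).
\end{equation}
Thus $\xi_1=b(x_0)/\gamma_1$. The Taylor coefficient in \eqref{eq:xi} is
$\xi_1^jb^{(j)}(x_0)/j!$ plus terms involving only lower derivatives. Inverting this
triangular system gives, for $k<n$,
\begin{equation}\label{eq:Fk}
b^{(k)}(x_0)=F_k(\xi_1,\dots,\xi_{k+1}),
\end{equation}
where $F_k$ depends only on $\alpha$ and is smooth on $\{\xi_1\ne0\}$.

Let $\Lambda$ be the finite set of numbers $i\alpha+j<\alpha+s+1$, with integers $i\ge1$ and
$j\ge0$.

\begin{lemma}\label{le:exp}
Suppose that $k<q$ and $k\alpha<s+1$. Uniformly on $\mathcal B\times\mathcal G^s(R)$,
\[
\oX^0_t=\sum_{\nu\in\Lambda}c_\nu t^\nu+O(t^{\alpha+s+1}),
\qquad\text{with }c_{i\alpha}=\xi_i\text{ for }1\le i\le k+1 .
\]
\end{lemma}

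\begin{proof}
Note that $k<n$. Let $\bar b$ be the Taylor polynomial of $b$ at $x_0$ of degree $n-1$. Let
$\bar G$ be that of $G$ at zero of degree $l$, with $\bar G=0$ if $s=0$. Define $p_0=0$ and
$p_{i+1}=K_{\bar G}\star\bar b(x_0+p_i)$.

Write $z=t^\alpha$. Convolution by $K_0$ sends $z^it^j$ to a multiple of $z^{i+1}t^j$, and
convolution by $t^{j'}$ sends it to a multiple of $z^it^{j+j'+1}$. These rules give
$p_i(t)=P_i(t^\alpha,t)$, where $P_i(z,t)$ is a polynomial divisible by $z$, with uniformly
bounded degree and coefficients. Every term involving $\bar G$ is divisible by $t$. Hence the
polynomials $P_i(z,0)$ obey the recursion with $\bar G=0$. By induction, the coefficients of
$z,\dots,z^i$ in $P_i(z,0)$ are $\xi_1,\dots,\xi_i$ for $i\le n$. Next,
\begin{align*}
\oX^0-p_{i+1}={}&K\star\big(b(X^0)-b(x_0+p_i)\big)+K\star(b-\bar b)(x_0+p_i)\\
&+K_0\star(G-\bar G)\star\bar b(x_0+p_i).
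\end{align*}
The last two terms are $O(t^{\alpha+s+1})$, because $n\alpha\ge s+1$ and
$|G-\bar G|\le Ct^s$. By induction, $|\oX^0-p_i|\le C(t^{(i+1)\alpha}+t^{\alpha+s+1})$. Taking
$i=n$ and collecting equal powers of $t$ gives the expansion.

Finally, suppose that $i'\alpha+j=i\alpha$ with $i',j\ge1$ and $i\le k+1$. Then $(i-i')\alpha$
is an integer with $1\le i-i'\le k<q$, which is impossible. So only the monomial $z^i$
contributes to $c_{i\alpha}$.
\end{proof}

Let $\Delta=h\lceil\tau/h\rceil\in[\tau,2\tau]$ and $N=\#\Lambda$. Define
$(\wh c_\nu)_{\nu\in\Lambda}$ by
\[
\sum_{\nu\in\Lambda}\wh c_\nu\,(i\Delta)^\nu=X^\ve_{i\Delta}-x_0,\qquad i=1,\dots,N .
\]
The matrix $(i^\nu)$ is invertible, since a nontrivial combination of $N$ distinct powers has
fewer than $N$ positive zeros. By Lemmas \ref{le:exp} and \ref{le:path}, and because
$\ve\le\tau^{s+3/2}$,
\[
\E|\wh c_\nu-c_\nu|\le C\Delta^{-\nu}\big(\Delta^{\alpha+s+1}+\ve\Delta^{\alpha-1/2}\big)
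\le C\tau^{\alpha+s+1-\nu}.
\]
For $b\in\mathcal B$, the vector $(\xi_1,\dots,\xi_{k+1})$ stays in a compact box on which
$\xi_1\ne0$. The function $F_k$ is Lipschitz on this box. Our estimator is obtained by
projecting $(\wh c_\alpha,\dots,\wh c_{(k+1)\alpha})$ onto the box and applying $F_k$. By
\eqref{eq:Fk}, its risk is at most $C\tau^{s+1-k\alpha}$. \qed

\subsection{Proof of the lower bounds}

Let $\cS^\nu$ be the space of smooth functions on $(0,T]$ such that
$|f^{(j)}(t)|\le C_jt^{\nu-j}$ for all $j\ge0$. Below, $f\in\delta\cS^\nu$ means that
$f/\delta$ satisfies these bounds with constants independent of the small parameters $c$,
$\delta$, $\tau$. We use the rules of Lemma \ref{le:S}. In each case we start from a regular
drift $b$, denote by $x$ the limit path of $(b,0)$, and take $\wt b=b+\delta w$.

\medskip
\emph{Case $k\alpha<s+1$.} Let $b=b_0$, let $w$ be regular and vanish to order exactly $k$ at
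$x_0$, and put $\delta=c\tau^{s+1-k\alpha}$ with $c$ small. Let $x^\delta$ be the limit path
of $(\wt b,0)$. Since $|w(x^\delta_t)|\le Ct^{k\alpha}$, Gronwall's lemma gives
$|x^\delta_t-x_t|\le C\delta t^{(k+1)\alpha}$. By Lemma \ref{le:frac} and Taylor's formula,
$x^\delta-x$ is then $\delta t^{(k+1)\alpha}$ times a smooth function of $(t^\alpha,\delta)$.

Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The functions
$\chi(\cdot/\tau)$ are bounded in $\cS^0$. Hence
\[
\psi:=\chi(\cdot/\tau)\,(x^\delta-x)\in\delta\cS^{(k+1)\alpha},\qquad
\phi:=L_0\star\dot\psi\in\delta\cS^{k\alpha},
\]
and $K_0\star\phi=\psi$. Set $\wt x=x+\psi$, $\wt v=\wt b(\wt x)$ and
\[
e=\phi+b(x)-\wt v=\phi+\big(b(x)-b(\wt x)\big)-\delta w(\wt x)\in\delta\cS^{k\alpha}.
\]
Then $\wt x=x_0+K_0\star(\wt v+e)$. On $[0,\tau/2]$ we have $\wt x=x^\delta$, so $e$ vanishes
there. It follows that $\dot e\in\delta\tau^{k\alpha-1-s}\cS^s=c\,\cS^s$. Define $\wt G$ by
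\begin{equation}\label{eq:Gtilde}
\wt v(0)\,\wt G+\dot{\wt v}\star\wt G=\dot e .
\end{equation}
Here $\wt v(0)$ stays away from zero and $\dot{\wt v}\in\cS^{\alpha-1}$. So
$\wt G\in c\,\cS^s$, and $(\wt b,\wt G)\in\mathcal B\times\mathcal G^s(R)$ for small $c$.
Integrating \eqref{eq:Gtilde} gives $\wt G\star\wt v=e$. Thus $\wt x$ is the limit path of
$(\wt b,\wt G)$, and $\wt v+\wt G\star\wt v=b(x)+\phi$.

Suppose first that $\tau=\ve^{2/(2s+3)}$. We apply Lemma \ref{le:tv} with zero shift, so that
$f^0=\phi+b(x)-b(\wt x)$ and $\kappa\le C\delta$. For $t\le2\tau$ we have
$|f^0|\le C\delta\tau^{k\alpha}$. For $t>2\tau$, an integration by parts gives
\[
|f^0(t)|=\Big|\int_0^\tau\dot L_0(t-t')\,\psi(t')\,dt'\Big|
\le C\delta\tau^{k\alpha}(\tau/t)^{1+\alpha}.
\]
Hence $\|f^0\|_2\le C\delta\tau^{k\alpha+1/2}=Cc\ve$.

Suppose next that $\tau=h$ and $a$ is constant. Then $\psi$ vanishes on the grid. We apply
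Lemma \ref{le:tv} with the shift $\psi$, and get $f^0=0$ and
$\kappa\le C(\delta+\|\psi\|_\infty)\le C\delta$.

In both situations, the two laws of the observations are within $Cc\le1/2$ in total variation,
for small $c$. The two values of $b^{(k)}(x_0)$ differ by $\delta|w^{(k)}(x_0)|$. Any estimator
misses one of them by at least half this amount, with probability at least $1/4$. This
completes the proof of 1).

\medskip
\emph{Case $k\alpha\ge s+1$.} Take $b$ and $w$ as above, a fixed small $\delta$, and $\psi=0$.
Now $e=-\delta w(x)$ vanishes at zero, and
$\dot e\in\delta\cS^{k\alpha-1}\subset\delta\cS^s$. Equation \eqref{eq:Gtilde} provides
$\wt G\in\delta\cS^s$ such that $x$ is also the limit path of $(\wt b,\wt G)$. Lemma
\ref{le:tv} applies with $f^0=0$, and bounds the total variation distance by $C\delta$ for
all $\ve$.

\medskip
\emph{Case $k\ge q$.} Write $\alpha=p/q$. Let $b$ be regular with $b(x_0)\ne0$, and let
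$v=b(x)$. By Lemma \ref{le:frac}, $x_t=\xi(z)$ with $z=t^\alpha$, where $\xi$ is a smooth
diffeomorphism on a neighbourhood of $[0,T^\alpha]$. Since $t^p=z^q$,
\[
J^pv(t)=z^q\int_0^1\frac{(1-y)^{p-1}}{(p-1)!}\,b\big(\xi(zy^\alpha)\big)\,dy
\]
is a smooth function of $z$. So there is $w\in\mathcal C_c^\infty(\R)$ with $w(x)=J^pv$ on
$[0,T]$. Define the entire function
\[
\wt G(t)=\sum_{j\ge1}(-\delta)^j\frac{t^{jp-1}}{(jp-1)!}.
\]
Then $\wt v:=\wt b(x)=(\Id+\delta J^p)v$ and $\Id+\wt G\star{}=(\Id+\delta J^p)^{-1}$, so that
$\wt v+\wt G\star\wt v=v$. Again $x$ is the limit path of $(\wt b,\wt G)$, and
$\wt G\in\mathcal G^s(C\delta)$. Lemma \ref{le:tv} bounds the total variation distance by
$C\delta$ for all $\ve$.

It remains to find $b$, arbitrarily close to $b_0$ in the norm defining $\mathcal B$, for
which $w^{(k)}(x_0)\ne0$. Let $\sum v_jz^j/\gamma_j$ be the Taylor series of $v$ in $z$. Those
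of $\xi-x_0$ and $J^pv$ are
\[
\sum_{j\ge0}v_j\frac{z^{j+1}}{\gamma_{j+1}}\qquad\text{and}\qquad
\sum_{j\ge0}v_j\frac{z^{j+q}}{\gamma_{j+q}} .
\]
Put $w_j=w^{(j)}(x_0)/j!$ and recall that $\xi_1=v_0/\gamma_1\ne0$. We identify coefficients
in $w(\xi(z))=J^pv$. This gives $w_j=0$ for $j<q$ and $w_q\xi_1^q=v_0/\gamma_q\ne0$, which
settles the case $k=q$. For $i\ge1$ it gives, by induction,
\[
w_{q+i}\,\xi_1^{q+i}
=\Big(\frac1{\gamma_{q+i}}-\frac{q\gamma_1}{\gamma_q\gamma_{i+1}}\Big)v_i
+\text{a function of }v_0,\dots,v_{i-1}.
\]
The log-convexity of $\Gamma$ implies $\gamma_q\gamma_{i+1}\le\gamma_1\gamma_{q+i}$. The
bracket is therefore at most $(1-q)/\gamma_{q+i}<0$. Take $i=k-q$, and add to $b_0$ a small
multiple of a test function equal to $(x-x_0)^i$ near $x_0$. This leaves $v_0,\dots,v_{i-1}$
unchanged and moves $v_i$ with nonzero slope. Hence $w_k\ne0$ for all multiples but one. The
proof of Theorem \ref{th:scalar} is complete. \qed

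\section{Appendix}

In the first two lemmas, the constants depend on the drift and on $G$ only through upper
bounds on the Lipschitz constant, on the size of the drift at $x_0$, and on $\|G\|_\infty$.

\begin{lemma}\label{le:path}
Under \ref{A1}, $X^0$ is absolutely continuous with $|\dot X^0|\le CK_0$, and
\begin{gather*}
\E|X^\ve_t-X^0_t|^2\le C\ve^2t^{2\alpha-1},\qquad
\E\|\wh X-X^0\|_2\le C(\ve+h^\alpha),\\
\E\|\wh X-X^\ve\|_1\le C\big(h^{1+\alpha}+\ve h^{\alpha-1/2}\big).
\end{gather*}
\end{lemma}

\begin{proof}
The Picard iterates $y_0=x_0$, $y_{i+1}=x_0+K\star b(y_i)$ are absolutely continuous, and
$\dot y_{i+1}=Kb(x_0)+K\star\frac d{dt}b(y_i)$. Hence
$|\dot y_i|\le\sum_{j\ge1}C^jK_0^{\star j}\le C'K_0$, and this bound passes to their uniform
limit $X^0$. In particular $X^0$ is $\alpha$-H\"older. With $v=b(X^0)$, we have
$\dot X^0=Kv(0)+K\star\dot v$.

Let $U=X^\ve-X^0$. The It\^o isometry and the Cauchy--Schwarz inequality give
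$\E|U_t|^2\le C\ve^2t^{2\alpha-1}+C\int_0^t\E|U_{t'}|^2dt'$. Gronwall's lemma yields the first
inequality. The second one follows from the first and the H\"older continuity of $X^0$.

For the third, extend functions by zero to negative times and let
$\omega_p(f)=\sup_{0<\delta\le h}\|f-f(\cdot-\delta)\|_p$. We have
$\omega_p(f\star\rho)\le\omega_p(f)\|\rho\|_1$. A direct computation for $K_0$ then gives
\begin{equation}\label{eq:moduli}
\omega_1(K)\le Ch^\alpha,\qquad\omega_2(K)\le Ch^{\alpha-1/2}.
\end{equation}
Thus $\omega_1(\dot X^0)\le Ch^\alpha$. On a cell $I$ of the grid, the interpolation error of
$X^0$ is at most $h^{-1}\iint_{I^2}|\dot X^0_t-\dot X^0_{t'}|\,dt\,dt'$. Its $\bL^1$ norm on
$[0,T]$ is therefore at most $2h\,\omega_1(\dot X^0)\le Ch^{1+\alpha}$. Finally,
$U=K\star(b(X^\ve)-v)+\ve K\star dM^\ve$, so that
$\E|U_t-U_{t'}|^2\le C\ve^2\omega_2(K)^2$ for $|t-t'|\le h$. This bounds the interpolation
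error of $U$.
\end{proof}

\begin{lemma}\label{le:tv}
Let $(b,0)$ and $(\wt b,\wt G)$ satisfy \ref{A1}. Let $\wt X$ and $\wt x$ be the solution and
the limit path for $(\wt b,\wt G)$, and let $\wt v=\wt b(\wt x)$. Consider a deterministic
shift $\psi=K_0\star\phi$ with $\phi\in\bL^2$, and suppose that $\psi=0$ or that $a$ is
constant. Let $\kappa$ bound the Lipschitz constants of the maps
$y\mapsto\wt b(y)-b(y-\psi_t)$, and set
\[
f^0=\wt v+\wt G\star\wt v-\phi-b(\wt x-\psi).
\]
Then the total variation distance between the law of $\wt X-\psi$ and $\P^\ve_{b,0}$ is at
most
\[
C\big(\ve^{-1}\|f^0\|_2+\kappa+\|\wt G\|_\infty\big).
\]
If $\psi$ vanishes on the grid, this also bounds the distance between the laws of the
observations in the two models.
\end{lemma}

\begin{proof}
Let $\wt Z$ be the semimartingale driving $\wt X$. The process $Y=\wt X-\psi$ solves
\[
Y=x_0+K_0\star\big[(b(Y)+f)\,dt+\ve a(Y)\,dB\big],
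\]
where $f=\wt b(\wt X)+\wt G\star d\wt Z-\phi-b(\wt X-\psi)$. By Lemma \ref{le:path},
\[
\E|f_t-f^0_t|^2\le C\ve^2(\kappa^2+\|\wt G\|_\infty^2).
\]
Let $Y^N$ solve the same equation, with $f$ replaced by zero once $\int_0^\cdot|f|^2dt$
reaches $N$. By Girsanov's theorem, $Y^N$ has law $\P^\ve_{b,0}$ under a probability $\Q_N$.
The relative entropy of $\P$ with respect to $\Q_N$ is at most $C\ve^{-2}\E\|f\|_2^2$. Since
$\P(Y^N=Y)\to1$, Pinsker's inequality gives the result.
\end{proof}

\begin{lemma}\label{le:S}
The following statements hold, with constants that are uniform over bounded families.

1) $\cS^\nu\cS^{\nu'}\subset\cS^{\nu+\nu'}$, and smooth functions of elements of $\cS^0$ are
in $\cS^0$.

2) $\cS^\nu\star\cS^{\nu'}\subset\cS^{\nu+\nu'+1}$ for $\nu,\nu'>-1$.

3) If $\rho\in\cS^{\alpha-1}$ and $f\in\cS^\nu$ with $\nu>-1$, the solution of
$G+\rho\star G=f$ is in $\cS^\nu$.

4) For $s\ge0$, every element of $\cS^s$ belongs to some $\mathcal G^s(R)$.
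\end{lemma}

\begin{proof}
The first point follows from the product and chain rules for $t\,\frac d{dt}$.

Let $\mathcal Ef=\frac d{dt}(tf)$. Then $f\in\cS^\nu$ if and only if
$|\mathcal E^jf|\le C_jt^\nu$ for all $j$. Differentiating
$f\star\rho(t)=t\int_0^1f(ty)\rho(t(1-y))\,dy$ gives
\[
\mathcal E(f\star\rho)=\mathcal Ef\star\rho+f\star\mathcal E\rho .
\]
This proves 2). In the setting of 3) it also gives
\[
|\mathcal E^j(\rho^{\star i}\star f)|
\le(i+1)^jC_j^{\,i+1}\frac{t^{\nu+i\alpha}}{\Gamma(\nu+1+i\alpha)},
\]
so the Neumann series for $G$ converges in $\cS^\nu$.

The last point is clear for $s=0$. For $s>0$, the derivatives of order at most $l$ tend to
zero at the origin. For $t'<t$,
$|f^{(l)}(t)-f^{(l)}(t')|\le C\int_{t'}^ty^{s-l-1}dy\le C'(t-t')^{s-l}$.
\end{proof}

Monotonicity of scalar autonomous fractional equations is known \cite{FLLX}. We prove the
version that we need.

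\begin{lemma}\label{le:frac}
Let $d=1$, and let $b,w$ be regular with $b(x_0)\ne0$. The limit path of $(b+\delta w,0)$ is
$t\mapsto\xi(t^\alpha,\delta)$ for a function $\xi\in\mathcal C^\infty(\R^2)$. Moreover,
$\partial_z\xi(z,0)\ne0$ for $z\in[0,T^\alpha]$.
\end{lemma}

\begin{proof}
For $(z,\delta)\in\R^2$, let $y\in\mathcal C([0,1])$ solve
$y=x_0+zK_0\star(b+\delta w)(y)$, and put $\xi(z,\delta)=y(1)$. This function is smooth by the
implicit function theorem. Rescaling time shows that $\xi(t^\alpha,\delta)$ is the limit path.

We have $\partial_z\xi(0,0)=b(x_0)/\gamma_1\ne0$. It remains to show that
$x_t=\xi(t^\alpha,0)$ satisfies $\dot x_t\ne0$ for $t>0$. Take $\mu\ge\sup|b'|$. The solution
of $\rho+\mu K_0\star\rho=K_0$ is the Mittag-Leffler kernel
$\rho(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha)$. It is completely monotone
\cite[Theorem 5.3.1]{GLS}, hence positive. The equation
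$\dot x=K_0b(x_0)+K_0\star(b'(x)\dot x)$ is equivalent to
\[
\dot x=\rho\,b(x_0)+\rho\star\big((b'(x)+\mu)\dot x\big).
\]
All terms of its Neumann series have the sign of $b(x_0)$. Therefore
$\dot x/b(x_0)\ge\rho>0$.
\end{proof}

\end{document}
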